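# On the field of definition of the optimal partition for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimal partition of a semidefinite optimization problem is a triple of subspaces $(\mathcal B,\mathcal T,\mathcal N)$, which interior point methods only approximate. If the data are rational, then $\mathcal B$ and $\mathcal N$ each have a field of definition. These are the smallest fields over which the primal and the dual problem have maximally complementary solutions. We ask which fields occur and how large they can be, under the interior point condition and without genericity or uniqueness assumptions.

The two fields coincide under strict complementarity. We prove that every pair of real number fields occurs with $\dim\mathcal T\le4$. For pairs that are linearly disjoint over their intersection, we determine all possible values of $\dim\mathcal T$. For instance, the primal field $\mathbb Q(\sqrt2)$ and the dual field $\mathbb Q(\sqrt3)$ force $\dim\mathcal T\ge4$.

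We then show that the algebraic degree of the optimal partition is at most $16^d$, where $d$ is the dimension of the flag manifold that contains it. Degree at least $2^{d/1000}$ occurs for every choice of dimensions with $\dim\mathcal B,\dim\mathcal N\ge3$. Under strict complementarity, we find the largest possible degree exactly.

**KEYWORDS**
Semidefinite optimization; Optimal partition; Strict complementarity; Field of definition; Algebraic degree

## 1. Introduction

Semidefinite optimization (SDO) deals with the pair of problems

$$
\begin{aligned}
&(P)\qquad \min\{C\bullet X \mid \mathcal A(X)=b,\ X\succeq0\},\\
&(D)\qquad \max\{b^Ty\mid \mathcal A^*(y)+S=C,\ S\succeq0\},
\end{aligned}
$$

where $C,A^1,\dots,A^m$ are symmetric matrices of order $n$, $\mathcal A(X):=(A^i\bullet X)_{i=1}^m$, and $\mathcal A^*(y):=\sum_i y_iA^i$. By an *instance* we mean such a pair that satisfies the following two conditions.

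**Assumption 1.** The entries of $A^i$, $b$, and $C$ are rational, and the $A^i$ are linearly independent.

**Assumption 2.** The interior point condition holds: there is a feasible $(X,y,S)$ with $X,S\succ0$.

The optimal sets $\mathcal P^*$ and $\mathcal D^*$ of an instance are nonempty and compact, and a feasible solution is optimal exactly when $XS=0$. The solutions in the relative interiors of $\mathcal P^*$ and $\mathcal D^*$ are called *maximally complementary*. They are the optimal solutions of largest rank, and their ranges contain the ranges of all the others, see de Klerk (2002).

**Definition 1.1** (Goldfarb and Scheinberg 1998)**.** Let $(X^*,y^*,S^*)$ be maximally complementary. The *optimal partition* consists of the mutually orthogonal subspaces

$$\mathcal B:=\mathcal R(X^*),\qquad \mathcal N:=\mathcal R(S^*),\qquad \mathcal T:=(\mathcal B+\mathcal N)^\perp .$$

Their dimensions are denoted by $n_{\mathcal B}$, $n_{\mathcal N}$, and $n_{\mathcal T}$. *Strict complementarity* means that $n_{\mathcal T}=0$.

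### 1.1. Motivation and related works

In linear optimization, the optimal partition splits a finite index set and can be identified exactly. For SDO, Mohammad-Nezhad and Terlaky (2018) showed how to approximate it by eigenspaces of central solutions. To bound their condition number, they treated bases of $\mathcal B$ and $\mathcal N$ as unknowns of a polynomial system with integer coefficients. This raises a question about the exact object being approximated: *which algebraic numbers are needed to write down the optimal partition?* The question also arises in computer-assisted proofs, where a numerical solution is rounded over a number field that has to accommodate its kernel (Dostert et al. 2021; Cohn et al. 2024).

Rational data need not give rational solutions. Scheiderer (2016) found rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$, and Hillar (2009) showed that totally real fields cannot produce this phenomenon. Laplagne (2020) used Galois conjugates of kernel vectors for facial reduction. These works concern the solutions of a single feasibility problem. Pataki (2026) parametrized, over $\mathbb R$, all problems that fail strict complementarity. We know of no work that compares the primal field with the dual field, or relates them to $\mathcal T$.

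For generic data, the degree of the optimal solution is the algebraic degree of SDO (Nie et al. 2010; Graf von Bothmer and Ranestad 2009). Such data always have $n_{\mathcal T}=0$ and a unique solution (Alizadeh et al. 1997). For arbitrary data, Basu and Mohammad-Nezhad (2022) described the limit of the central path by a univariate representation of degree $2^{O(m+n^2)}$. This bounds the degree of the optimal partition, but does not take its dimensions into account. Related exact methods compute some solution, not necessarily a maximally complementary one (Porkolab and Khachiyan 1997; Henrion et al. 2021).

### 1.2. Contributions

Let $K_{\mathcal B}$ and $K_{\mathcal N}$ be the fields of definition of $\mathcal B$ and $\mathcal N$, and let $K$ be their compositum.

Our first result is that these fields can obstruct strict complementarity, by a limited amount. Definition 3.1 assigns to each extension of real number fields a number $\varepsilon\in\{0,1,2\}$. Let $F_1,F_2$ be real number fields and $F:=F_1\cap F_2$. By Theorem 3.6, there is an instance with $K_{\mathcal B}=F_1$, $K_{\mathcal N}=F_2$, and $n_{\mathcal T}=t$ whenever

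$$t\ge\varepsilon(F_1/F)+\varepsilon(F_2/F).$$

By Theorem 3.3, this condition is also necessary if $F_1$ and $F_2$ are linearly disjoint over $F$. Example 3.8 shows that it need not be necessary otherwise.

Our second result concerns the degree. Optimal partitions with given dimensions lie in a flag manifold of dimension

$$d:=n_{\mathcal B}n_{\mathcal T}+n_{\mathcal B}n_{\mathcal N}+n_{\mathcal T}n_{\mathcal N}.$$

Theorem 4.5 gives $[K:\mathbb Q]\le16^d$ for every instance, whatever the number of constraints and the dimensions of the optimal sets. Theorem 4.8 shows that the exponent has the right order whenever $n_{\mathcal B},n_{\mathcal N}\ge3$. The same is proved for each step of the towers $\mathbb Q\subseteq K_{\mathcal B}\subseteq K$ and $\mathbb Q\subseteq K_{\mathcal N}\subseteq K$. For example, if $n_{\mathcal B}$ and $n_{\mathcal N}$ are bounded, then the degree is $2^{O(n)}$, although the strict complementarity gap is almost $n$. Theorem 4.6 gives the exact maximum under strict complementarity.

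### 1.3. Organization of the paper

Section 2 introduces the fields and two constructions used throughout. Section 3 relates the fields to $n_{\mathcal T}$, and Section 4 studies their degrees. Section 5 lists the questions left open. Appendix A constructs the subspaces needed for the lower bounds on the degree.

### 1.4. Notation

The space of real symmetric matrices of order $n$ is $\mathbb S^n$, its dimension is $\bar n:=n(n+1)/2$, and its complexification is $\mathbb S^n_{\mathbb C}$. We write $X\bullet S:=\operatorname{trace}(XS)$, also for complex matrices. The range of a matrix is $\mathcal R(\cdot)$, the orthogonal projector onto a subspace $W$ is $\Pi_W$, the symbol $\oplus$ forms block diagonal matrices, and $(\cdot\,;\cdot)$ stacks blocks vertically. For a subspace $\mathcal L\subseteq\mathbb S^n$, its *support* $\operatorname{supp}(\mathcal L)$ is the sum of the ranges of the positive semidefinite matrices in $\mathcal L$.

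A *real number field* is a subfield of $\mathbb R$ of finite degree over $\mathbb Q$. A subspace is *defined over* $F$ if it has a basis with entries in $F$. For an embedding $g$ of a field into $\mathbb C$, $M^g$ is obtained by applying $g$ to the entries of $M$.

## 2. The fields of the optimal partition

For a subspace $W\subseteq\mathbb R^n$, let $\mathbb Q(W)$ be the field generated by the entries of $\Pi_W$. Then $W$ is defined over $F$ if and only if $\mathbb Q(W)\subseteq F$. Moreover, $\mathbb Q(W^\perp)=\mathbb Q(W)$.

**Definition 2.1.** The fields of an instance are $K_{\mathcal B}:=\mathbb Q(\mathcal B)$, $K_{\mathcal N}:=\mathbb Q(\mathcal N)$, and $K:=K_{\mathcal B}K_{\mathcal N}$.

Each of $\Pi_{\mathcal B}$ and $\Pi_{\mathcal N}$ is the unique solution of a first-order formula with rational coefficients. By the Tarski–Seidenberg theorem, the three fields are therefore real number fields.

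**Remark 1.** The dual equations define a rational affine subspace of matrices $S$. On it, maximizing $b^Ty$ amounts to minimizing $X_0\bullet S$, where $X_0$ is a rational solution of $\mathcal A(X_0)=b$. Thus $(D)$ can be written in the form $(P)$, which exchanges $\mathcal B$ and $\mathcal N$. We refer to this as *symmetry*.

**Remark 2.** Under Assumption 1, if the set of feasible solutions with $XS=0$ is nonempty and bounded, then Assumption 2 holds. Indeed, if $(P)$ had no positive definite feasible solution, separation would give $y$ with $0\ne-\mathcal A^*(y)\succeq0$ and $b^Ty=0$, so $\mathcal D^*$ would be unbounded. The dual case follows by symmetry.

The following elementary fact is implicit in the rounding procedures cited above.

**Lemma 2.2.** *Let $F$ be a subfield of $\mathbb R$. Then $(P)$ has a maximally complementary solution with entries in $F$ if and only if $K_{\mathcal B}\subseteq F$. The same holds for $(D)$ and $K_{\mathcal N}$.*

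**Proof.** The columns of a maximally complementary $X^*$ span $\mathcal B$, which proves necessity. Conversely, the affine space $\{X\mid\mathcal A(X)=b,\ X=\Pi_{\mathcal B}X\Pi_{\mathcal B}\}$ is defined over $K_{\mathcal B}$, so its points over $K_{\mathcal B}$ are dense in it. Those near $X^*$ are positive semidefinite with range $\mathcal B$. They are complementary to $S^*$, and hence maximally complementary. The dual statement follows by symmetry. ∎

In particular, the optimal value lies in $K_{\mathcal B}\cap K_{\mathcal N}$. The next lemma removes nonuniqueness without changing the partition.

**Lemma 2.3.** *For every instance there is an instance of the same order with the same optimal partition and a unique primal-dual optimal solution.*

**Proof.** Let $q:=\dim\mathcal P^*$. Choose $q$ entries of $X$ that form a coordinate system on the affine hull of $\mathcal P^*$, and let $\mathcal E:\mathbb S^n\to\mathbb R^q$ extract them. The image of the relative interior of $\mathcal P^*$ is open, so it contains a rational point $\beta$. Add the constraints $\mathcal E(X)=\beta$. The constraints remain independent, and the new primal optimal set is a single matrix $X^*$ with range $\mathcal B$.

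The old dual optimal solutions remain optimal. Let $S=C-\mathcal A^*(y)-\mathcal E^*(y')$ be optimal for the new dual. Then $SX^*=0$, so $S\bullet X=0$ for all $X$ in the old set $\mathcal P^*$. Hence $(y')^T\mathcal E(X)$ is constant on that set, which forces $y'=0$. The dual optimal set is therefore unchanged, and Assumption 2 holds by Remark 2. Now repeat the construction on the dual side. ∎

All our examples come from the next lemma. It absorbs inner products in an off-diagonal block, a device that also appears in the generators of Pataki (2026).

**Lemma 2.4.** *Let $\mathcal U\subseteq\mathbb S^k$ be a subspace defined over $\mathbb Q$, let $Y_1,\dots,Y_p\in\mathbb S^k$ be rational, where $p\ge1$, and put $\mathcal V:=(\mathcal U+\operatorname{span}\{Y_1,\dots,Y_p\})^\perp$. Then there is an instance of order $n=k+1+p$ with*

$$\mathcal B=\operatorname{supp}(\mathcal U)\times\mathbb R\times\{0\},\qquad \mathcal N=\operatorname{supp}(\mathcal V)\times\{0\}\times\mathbb R^p. \tag{1}$$

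**Proof.** Let $\mathcal L\subseteq\mathbb S^n$ consist of the matrices

$$\Big(U+\sum_{i=1}^p w_iY_i\Big)\oplus\begin{pmatrix}a&w^T\\ w&0\end{pmatrix},\qquad U\in\mathcal U,\ a\in\mathbb R,\ w\in\mathbb R^p .$$

Positive semidefiniteness forces $w=0$, so $\operatorname{supp}(\mathcal L)$ is the first space in (1). A matrix lies in $\mathcal L^\perp$ exactly when its two diagonal blocks have the form

$$M,\quad\begin{pmatrix}0&v^T\\ v&Z\end{pmatrix},\qquad\text{with } M\in\mathcal U^\perp \text{ and } M\bullet Y_i=-2v_i \text{ for all } i .$$

Here positive semidefiniteness forces $v=0$, and thus $M\in\mathcal V$. So $\operatorname{supp}(\mathcal L^\perp)$ is the second space in (1). Both supports are nonzero.

Choose a rational $C\in\mathcal L^\perp$ of trace one and a rational basis $A^1,\dots,A^{m-1}$ of the traceless matrices in $\mathcal L^\perp$. Put $A^m:=I_n$ and $b:=(0,\dots,0,1)^T$. Then $I_n/n$ is primal feasible, and $S\succ0$ when $y_m$ is sufficiently negative. Thus we have an instance.

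The positive semidefinite matrices of trace one in $\mathcal L$ and $\mathcal L^\perp$ are primal and dual feasible, respectively, with objective value $0$. Conversely, $C\bullet X=0$ puts a feasible $X$ in $\mathcal L$, and $y_m=0$ puts a feasible $S$ in $\mathcal L^\perp$. Hence $\mathcal B=\operatorname{supp}(\mathcal L)$ and $\mathcal N=\operatorname{supp}(\mathcal L^\perp)$. ∎

## 3. On the fields of the optimal partition and the dimension of $\mathcal T$

If $n_{\mathcal T}=0$, then $\mathcal N=\mathcal B^\perp$ and $K_{\mathcal B}=K_{\mathcal N}$. In this section we determine how large $\mathcal T$ must be for the two fields to differ. The answer depends on real embeddings.

**Definition 3.1.** For real number fields $F\subseteq E$, let

$$\varepsilon(E/F):=\begin{cases}0&\text{if }E=F,\\ 1&\text{if $E\ne F$ and the inclusion is the only embedding $E\to\mathbb R$ that fixes $F$ pointwise},\\ 2&\text{otherwise.}\end{cases}$$

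Nonreal embeddings come in conjugate pairs, so $\varepsilon(E/F)\le1$ implies that $[E:F]$ is odd. For example, $\varepsilon(\mathbb Q(\sqrt[3]2)/\mathbb Q)=1$ and $\varepsilon(\mathbb Q(\sqrt2)/\mathbb Q)=2$.

### 3.1. Lower bounds on $n_{\mathcal T}$

**Lemma 3.2.** *Let $W$ be a subspace defined over a real number field $F$, with $\mathcal B\subseteq W\subseteq\mathcal N^\perp$. Then*

$$\dim W-n_{\mathcal B}\ge\varepsilon(FK_{\mathcal B}/F).$$

**Proof.** If $W=\mathcal B$, then $K_{\mathcal B}\subseteq F$. Since $\varepsilon\le2$, only the case $\dim W=n_{\mathcal B}+1$ remains. Let $w$ span $W\cap\mathcal B^\perp$, scaled so that one coordinate equals $1$. Since $\mathcal B=W\cap w^\perp$, we have $F(w)=FK_{\mathcal B}$.

The subspace

$$\mathcal L:=\{X\in\mathbb S^n\mid\mathcal R(X)\subseteq W,\ \mathcal A(X)\in\mathbb Rb\}$$

is defined over $F$ and contains a maximally complementary $X^*$. Suppose that $X\in\mathcal L$ is positive semidefinite, with $\mathcal A(X)=\lambda b$. For $\kappa>|\lambda|$, the matrix $(X+\kappa X^*)/(\lambda+\kappa)$ is feasible and has range in $\mathcal N^\perp$, so it is optimal. Thus $\mathcal R(X)\subseteq\mathcal B$. In particular, no element of $\mathcal L$ is positive definite on $W$.

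By separation, there is a nonzero $Y\succeq0$ with $\mathcal R(Y)\subseteq W$ that is orthogonal to $\mathcal L$. From $Y\bullet X^*=0$ we see that $Y$ is a multiple of $ww^T$. Therefore $w^TXw=0$ for all $X\in\mathcal L$.

Let $g:F(w)\to\mathbb R$ be an embedding that fixes $F$ pointwise. Since $W$ and $\mathcal L$ are defined over $F$, we have $w^g\in W$ and $(w^g)^TXw^g=0$ for all $X\in\mathcal L$. Taking $X=X^*$, and using that $w^g$ is real, we obtain $w^g\in W\cap\mathcal B^\perp$. The scaling gives $w^g=w$, so $g$ is the inclusion. ∎

**Theorem 3.3.** *Every instance satisfies*

$$n_{\mathcal T}\ge\max\{\varepsilon(K/K_{\mathcal B}),\ \varepsilon(K/K_{\mathcal N})\}. \tag{2}$$

*If $K_{\mathcal B}$ and $K_{\mathcal N}$ are linearly disjoint over $F:=K_{\mathcal B}\cap K_{\mathcal N}$, then*

$$n_{\mathcal T}\ge\varepsilon(K_{\mathcal B}/F)+\varepsilon(K_{\mathcal N}/F). \tag{3}$$

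**Proof.** Inequality (2) follows from Lemma 3.2 with $W=\mathcal N^\perp$, which is defined over $K_{\mathcal N}$, and from symmetry.

For (3), choose bases $(\beta_i)$ of $K_{\mathcal B}$ and $(\gamma_j)$ of $K_{\mathcal N}$ over $F$. Write

$$\Pi_{\mathcal B}=\sum_i\beta_iP_i,\qquad\Pi_{\mathcal N}=\sum_j\gamma_jQ_j,$$

where $P_i$ and $Q_j$ are symmetric with entries in $F$. The products $\beta_i\gamma_j$ are linearly independent over $F$, so $\Pi_{\mathcal B}\Pi_{\mathcal N}=0$ implies $P_iQ_j=0$ for all $i,j$. Hence

$$W_{\mathcal B}:=\sum_i\mathcal R(P_i)\supseteq\mathcal B,\qquad W_{\mathcal N}:=\sum_j\mathcal R(Q_j)\supseteq\mathcal N$$

are mutually orthogonal and defined over $F$. Lemma 3.2 and its symmetric version now give

$$n\ge\dim W_{\mathcal B}+\dim W_{\mathcal N}\ge n_{\mathcal B}+\varepsilon(K_{\mathcal B}/F)+n_{\mathcal N}+\varepsilon(K_{\mathcal N}/F).$$

This is (3). ∎

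**Remark 3.** If $n_{\mathcal T}\le1$, then (2) shows that $[K:K_{\mathcal B}]$ and $[K:K_{\mathcal N}]$ are odd. If, in addition, some maximally complementary primal-dual solution has entries in a totally real field, then $K$ is totally real by Lemma 2.2, and (2) forces $K_{\mathcal B}=K_{\mathcal N}$.

### 3.2. Instances with prescribed fields

For a symmetric matrix $M$ over a number field $F$, define

$$\langle M\rangle:=\Big\{\sum_g\lambda_gM^g\ \Big|\ \lambda_{\bar g}=\overline{\lambda_g}\Big\},$$

where $g$ runs over the embeddings $F\to\mathbb C$. This real subspace is spanned by the rational matrices $\operatorname{Tr}_{F/\mathbb Q}(\beta M)$, $\beta\in F$. A real symmetric $X$ is orthogonal to it if and only if $M^g\bullet X=0$ for all $g$.

Fix a generator $\alpha$ of $F$ and put $u_F:=(1,\alpha,\dots,\alpha^{[F:\mathbb Q]-1})^T$. The next lemma is the classical diagonalization behind Hermite's quadratic form.

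**Lemma 3.4.** *Let $u=u_F$, and let $(\lambda_g)$ be complex numbers with $\lambda_{\bar g}=\overline{\lambda_g}$.*

*(a) The matrix $\sum_g\lambda_gu^g(u^g)^T$ is positive semidefinite if and only if $\lambda_g\ge0$ for real $g$ and $\lambda_g=0$ for nonreal $g$.*

*(b) If $\lambda_g\ge0$ for all real $g$, then there is $X\succeq0$ with $(u^g)^TXu^g=\lambda_g$ for all $g$, whose kernel is spanned by the $u^g$ with $g$ real and $\lambda_g=0$.*

**Proof.** The $u^g$ are the columns of a nonsingular Vandermonde matrix. Hence the real $u^g$, together with $\operatorname{Re}u^g$ and $\operatorname{Im}u^g$ for each conjugate pair, form a real basis. In this basis, the matrix in (a) is block diagonal. It has a block $\lambda_g$ for each real $g$ and, for each pair, a traceless $2\times2$ block that vanishes only if $\lambda_g=0$. This proves (a).

For (b), let the Gram matrix of $X$ on this basis be block diagonal, with blocks

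$$\lambda_g\qquad\text{and}\qquad\begin{pmatrix}\rho+\operatorname{Re}\lambda_g&\tfrac12\operatorname{Im}\lambda_g\\ \tfrac12\operatorname{Im}\lambda_g&\rho\end{pmatrix},$$

where $\rho$ is large enough to make the $2\times2$ blocks positive definite. ∎

Call $(\mathcal U,\mathcal V)$ a *pair of type* $(F_1,F_2;t)$ if $\mathcal U,\mathcal V\subseteq\mathbb S^k$ are mutually orthogonal subspaces defined over $\mathbb Q$ and

$$F_1=\mathbb Q(\operatorname{supp}\mathcal U),\qquad F_2=\mathbb Q(\operatorname{supp}\mathcal V),\qquad t=k-\dim\operatorname{supp}\mathcal U-\dim\operatorname{supp}\mathcal V .$$

Lemma 2.4, with the $Y_i$ spanning $\mathcal V^\perp$, turns such a pair into an instance with $K_{\mathcal B}=F_1$, $K_{\mathcal N}=F_2$, and $n_{\mathcal T}=t$. Exchanging $\mathcal U$ and $\mathcal V$ exchanges the fields. Under block diagonal sums of pairs, the fields are replaced by composita and the numbers $t$ add.

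**Lemma 3.5.** *Let $F\subseteq E$ be real number fields. There are pairs of type $(F,F;0)$ and $(F,\mathbb Q;2)$. If $\varepsilon(E/F)=1$, there is also a pair of type $(E,F;1)$.*

**Proof.** Let $v:=u_F$, and let $\tau$ run over the embeddings of $F$. Choose $c\in F$ with $c>0$ and $c^\tau<0$ for every real $\tau$ other than the inclusion. For example, $c=\rho-(\alpha-q)^2$ works for suitable rational $\rho$ and $q$. Put

$$M:=vv^T\oplus c\,vv^T\succeq0 .$$

By Lemma 3.4(a), the positive semidefinite elements of $\langle M\rangle$ are the nonnegative multiples of $M$. Thus $\operatorname{supp}\langle M\rangle$ is spanned by $(v;0)$ and $(0;v)$, and its field is $F$.

Let $\xi_\tau:=0$ for the inclusion and $\xi_\tau:=1$ otherwise. Lemma 3.4(b) gives $X_1,X_2\succeq0$, both with kernel $\mathbb Rv$, such that

$$(v^\tau)^TX_1v^\tau=-c^\tau\xi_\tau,\qquad(v^\tau)^TX_2v^\tau=\xi_\tau\qquad\text{for all }\tau .$$

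Then $X_1\oplus X_2\in\langle M\rangle^\perp$, so the support of $\langle M\rangle^\perp$ is the orthogonal complement of $\operatorname{supp}\langle M\rangle$. Therefore $(\langle M\rangle^\perp,\langle M\rangle)$ has type $(F,F;0)$, and $(\langle M\rangle^\perp,\{0\})$ has type $(F,\mathbb Q;2)$.

Now assume that $\varepsilon(E/F)=1$. Let $u:=u_E$ and define

$$M':=uu^T\oplus(-vv^T)\oplus0,\qquad\mathcal V:=\langle0\oplus M\rangle,\qquad\mathcal U:=(\mathcal V+\langle M'\rangle)^\perp,$$

where $M'$ is regarded as a matrix over $E$. If $X\in\mathcal U$ is positive semidefinite, then $X\bullet(0\oplus M)=0$ puts $(0;v;0)$ and $(0;0;v)$ in its kernel. The equation $X\bullet M'=0$ then puts $(u;0;0)$ in its kernel as well.

For an embedding $g$ of $E$ with restriction $\tau$ to $F$, set $\lambda_g:=-c^\tau\xi_\tau$. If $g$ is real, then $\lambda_g>0$ unless $\tau$ is the inclusion. In that case $g$ is the inclusion too, because $\varepsilon(E/F)=1$. Lemma 3.4(b) therefore gives $X_0\succeq0$ with kernel $\mathbb Ru$ and $(u^g)^TX_0u^g=\lambda_g$ for all $g$. It follows that $X_0\oplus X_1\oplus X_2\in\mathcal U$.

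Hence $\operatorname{supp}\mathcal U$ is the orthogonal complement of the three kernel vectors above, and its field is $E$. The support of $\mathcal V$ has dimension two and field $F$. So $(\mathcal U,\mathcal V)$ has type $(E,F;1)$. ∎

**Theorem 3.6.** *Let $F_1,F_2$ be real number fields and $F:=F_1\cap F_2$. For every integer $t\ge\varepsilon(F_1/F)+\varepsilon(F_2/F)$, and in particular for every $t\ge4$, there is an instance with $K_{\mathcal B}=F_1$, $K_{\mathcal N}=F_2$, and $n_{\mathcal T}=t$.*

**Proof.** Start with a pair of type $(F,F;0)$. If $\varepsilon(F_1/F)=1$, add a pair of type $(F_1,F;1)$. If $\varepsilon(F_1/F)=2$, add a pair of type $(F_1,\mathbb Q;2)$. Treat $F_2$ in the same way, with the two subspaces exchanged. The sum has type $(F_1,F_2;\varepsilon(F_1/F)+\varepsilon(F_2/F))$. To reach $t$, add copies of the pair $(\{0\},\{0\})$ in $\mathbb S^1$, which has type $(\mathbb Q,\mathbb Q;1)$. Finally, apply Lemma 2.4. ∎

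Theorems 3.3 and 3.6 combine into a characterization.

**Corollary 3.7.** *Let the real number fields $F_1,F_2$ be linearly disjoint over $F:=F_1\cap F_2$. An instance with $K_{\mathcal B}=F_1$, $K_{\mathcal N}=F_2$, and $n_{\mathcal T}=t$ exists if and only if $t\ge\varepsilon(F_1/F)+\varepsilon(F_2/F)$.*

The hypothesis holds if one field contains the other, or if one of them is Galois over $F$. All five thresholds occur:

| $K_{\mathcal B}$ | $K_{\mathcal N}$ | Smallest possible $n_{\mathcal T}$ |
|---|---|---|
| $\mathbb Q(\sqrt2)$ | $\mathbb Q(\sqrt2)$ | 0 |
| $\mathbb Q(\sqrt[3]2)$ | $\mathbb Q$ | 1 |
| $\mathbb Q(\sqrt2)$ | $\mathbb Q$ | 2 |
| $\mathbb Q(\sqrt2)$ | $\mathbb Q(\sqrt[3]2)$ | 3 |
| $\mathbb Q(\sqrt2)$ | $\mathbb Q(\sqrt3)$ | 4 |

**Example 3.8.** Linear disjointness cannot be dropped from (3). The polynomial $x^3-4x+1$ is irreducible with discriminant $229$, so its Galois group is the full symmetric group. Its roots are $\alpha_1\approx1.86$, $\alpha_2\approx0.25$, and $\alpha_3\approx-2.11$. Define

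$$X_j:=\begin{pmatrix}1&0\\0&\alpha_j-1\end{pmatrix},\qquad S_j:=\begin{pmatrix}1-\alpha_j&\alpha_j\\ \alpha_j&1\end{pmatrix},\qquad u_j:=(1,\alpha_j,\alpha_j^2)^T,$$

and let $(\hat u_j)$ be the basis dual to $(u_j)$. We have $X_j\bullet S_j=0$. The matrices $X_1$ and $S_2$ are positive definite, and the other four are indefinite.

The subspaces $\mathcal U:=\operatorname{span}\{X_j\otimes u_ju_j^T\}$ and $\mathcal V:=\operatorname{span}\{S_j\otimes\hat u_j\hat u_j^T\}$ of $\mathbb S^6$ are mutually orthogonal and defined over $\mathbb Q$. Their supports are $\mathbb R^2\otimes u_1$ and $\mathbb R^2\otimes\hat u_2$. This gives an instance with $K_{\mathcal B}=\mathbb Q(\alpha_1)$, $K_{\mathcal N}=\mathbb Q(\alpha_2)$, and $n_{\mathcal T}=2$. The right-hand side of (3) would be $4$, while (2) holds with equality.

## 4. On the algebraic degree of the optimal partition

For $0\le r\le n$, let $\mathcal W_{n,r}\subseteq\mathbb S^n_{\mathbb C}\times\mathbb S^n_{\mathbb C}$ be the Zariski closure of the set of pairs with $XS=0$ and $\operatorname{rank}X=r$. This variety is irreducible of dimension $\bar n$ and defined over $\mathbb Q$. It is smooth wherever $\operatorname{rank}X=r$. A dense open part is parametrized by

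$$X=\begin{pmatrix}I\\ \Theta\end{pmatrix}U\begin{pmatrix}I\\ \Theta\end{pmatrix}^T,\qquad S=\begin{pmatrix}-\Theta^T\\ I\end{pmatrix}V\begin{pmatrix}-\Theta^T\\ I\end{pmatrix}^T, \tag{4}$$

where $U\in\mathbb S^r_{\mathbb C}$ is nonsingular, $V\in\mathbb S^{n-r}_{\mathbb C}$, and $\Theta\in\mathbb C^{(n-r)\times r}$. Let $D(n,r)$ be the degree of $\mathcal W_{n,r}$. Exchanging $X$ and $S$ shows that $D(n,r)=D(n,n-r)$, and clearly $D(n,0)=1$.

We use two known results.

**Lemma 4.1** (Nie et al. 2010)**.** *Let $0<r<n$. For generic complex data with $m$ constraints, the number $\delta_m(n,r)$ of points of $\mathcal W_{n,r}$ that satisfy the equality constraints of $(P)$ and $(D)$ is finite. It is positive exactly when $\binom{r+1}2\le m\le\bar n-\binom{n-r+1}2$. The numbers $\delta_m(n,r)$ are the coefficients of the bidegree of $\mathcal W_{n,r}$.*

These numbers are the algebraic degrees of SDO. The degree of a bihomogeneous variety is the sum of the coefficients of its bidegree. Hence, with $\Delta(n,r):=\max_m\delta_m(n,r)$,

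$$D(n,r)=\sum_m\delta_m(n,r)\le\big(r(n-r)+1\big)\Delta(n,r). \tag{5}$$

The same sum appears as a generic Euclidean distance degree in Draisma et al. (2016).

**Lemma 4.2** (Hilbert's irreducibility theorem; see Lang 1983, Chapter 9)**.** *Let $\pi$ be a dominant morphism of degree $\delta$ from an irreducible variety of dimension $s$ to affine $s$-space, all defined over $\mathbb Q$. Then the rational points whose fiber is a single Galois orbit of $\delta$ points are dense in $\mathbb R^s$.*

### 4.1. Upper bounds on the degree

**Lemma 4.3.** *We have $D(n,r)\le16^{r(n-r)}$.*

**Proof.** We may assume that $1\le r\le n/2$. A generic affine subspace of dimension $\bar n$ is the graph $S=\Lambda(X)$ of an affine map. It meets $\mathcal W_{n,r}$ in $D(n,r)$ points, all of the form (4). With $Z:=(I;\Theta)$, these points give distinct isolated solutions $(\Theta,U)$ of

$$\Lambda(ZUZ^T)Z=0 .$$

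This system has degree at most four and at most $nr$ unknowns. Bézout's inequality gives $D(n,r)\le4^{nr}\le16^{r(n-r)}$. ∎

Without strict complementarity, an optimal solution need not be an isolated complex solution of the optimality conditions. We therefore approach it by a deformation, as is customary in real algebraic geometry (Basu et al. 2006). The deformation is a quadratic penalty on the manifold of matrices of fixed rank.

**Lemma 4.4.** *Let a problem of the form $(P)$ have data in a real number field $F$ and a unique optimal solution $X^*$, of rank $r$. Assumptions 1 and 2 are not required. Then $[F(X^*):F]\le D(n,r)$.*

**Proof.** For $\eta\ne0$, put $G(X,\eta):=C+\eta^{-1}\mathcal A^*(\mathcal A(X)-b)$. The morphism

$$\mathcal W_{n,r}\times(\mathbb C\setminus\{0\})\to\mathbb S^n_{\mathbb C},\qquad(X,S,\eta)\mapsto\eta^{-1}\big(S-G(X,\eta)\big)$$

has a source of dimension $\bar n+1$. Hence there is a rational matrix $\bar C$ whose fiber $\mathcal C$ has dimension at most one.

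For fixed $\eta$, the points of $\mathcal C$ are the intersection of $\mathcal W_{n,r}$ with the affine subspace $S=G(X,\eta)+\eta\bar C$. For all but finitely many $\eta$ this intersection is finite, and then it has at most $D(n,r)$ points. Let $\mathcal C'$ be the union of the components of $\mathcal C$ on which $\eta$ is not constant. It is defined over $F$.

Let $\ell$ be a linear form on $\mathbb S^n$ with coefficients in $F$. The closure of the image of $\mathcal C'$ under $(X,S,\eta)\mapsto(\eta,\ell(X))$ is the zero set of a squarefree polynomial $f\in F[\eta,\lambda]$. No component of this set is a line $\eta=\text{const}$, so $f(0,\cdot)$ is not the zero polynomial. Counting the roots for generic $\eta$ gives $\deg_\lambda f\le D(n,r)$.

Now let $\mathcal M$ be a compact neighborhood of $X^*$ in the manifold of positive semidefinite matrices of rank $r$. For $\eta>0$, let $X_\eta$ minimize

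$$(C+\eta\bar C)\bullet X+\frac1{2\eta}\|\mathcal A(X)-b\|_2^2$$

over $\mathcal M$. Comparison with $X^*$ shows that $\mathcal A(X_\eta)\to b$ and $\limsup C\bullet X_\eta\le C\bullet X^*$ as $\eta\downarrow0$. By uniqueness, $X_\eta\to X^*$.

For small $\eta$, the point $X_\eta$ is thus interior to $\mathcal M$. The gradient $S_\eta:=G(X_\eta,\eta)+\eta\bar C$ is then orthogonal to all tangent vectors $MX_\eta+X_\eta M^T$, $M\in\mathbb R^{n\times n}$. This means that $S_\eta X_\eta=0$. Hence $(X_\eta,S_\eta,\eta)\in\mathcal C'$ for all sufficiently small $\eta>0$, and in the limit $f(0,\ell(X^*))=0$.

So every $\ell(X^*)$ is algebraic of degree at most $D(n,r)$ over $F$. By the primitive element theorem, some $\ell(X^*)$ generates $F(X^*)$. ∎

**Theorem 4.5.** *For every instance, the degree of each extension below is at most the number in the second column, which in turn is at most $16^e$.*

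| Extension | Bound on the degree | $e$ |
|---|---|---|
| $K_{\mathcal B}/\mathbb Q$ | $D(n,n_{\mathcal B})$ | $n_{\mathcal B}(n_{\mathcal T}+n_{\mathcal N})$ |
| $K_{\mathcal N}/\mathbb Q$ | $D(n,n_{\mathcal N})$ | $n_{\mathcal N}(n_{\mathcal B}+n_{\mathcal T})$ |
| $K/K_{\mathcal N}$ | $D(n_{\mathcal B}+n_{\mathcal T},n_{\mathcal B})$ | $n_{\mathcal B}n_{\mathcal T}$ |
| $K/K_{\mathcal B}$ | $D(n_{\mathcal T}+n_{\mathcal N},n_{\mathcal N})$ | $n_{\mathcal T}n_{\mathcal N}$ |
| $K/\mathbb Q$ | $D(n,n_{\mathcal N})\,D(n_{\mathcal B}+n_{\mathcal T},n_{\mathcal B})$ | $d$ |

**Proof.** By Lemma 2.3, we may assume that the optimal solution is unique. Then $K_{\mathcal B}=\mathbb Q(X^*)$ by Lemma 2.2, and Lemma 4.4 gives the first row.

Let the columns of a matrix $Z$ over $K_{\mathcal N}$ form a basis of $\mathcal N^\perp$. Every feasible matrix with range in $\mathcal N^\perp$ is optimal. Hence the system $\mathcal A(ZYZ^T)=b$, $Y\succeq0$ has a unique solution $Y^*$, and $X^*=ZY^*Z^T$. The matrix $Y^*$ has order $n_{\mathcal B}+n_{\mathcal T}$ and rank $n_{\mathcal B}$, and $K_{\mathcal N}(Y^*)=K$. Lemma 4.4, with $F=K_{\mathcal N}$ and the zero objective, gives the third row.

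The second and fourth rows follow by symmetry, and the fifth is the product of the second and third. The bounds $16^e$ come from Lemma 4.3. ∎

In each row, $e$ is the dimension of the manifold in which the unknown subspaces vary. In the third row, for example, $\mathcal N$ is known and $\mathcal B$ varies in the Grassmannian of $\mathcal N^\perp$.

### 4.2. The exact degree under strict complementarity

**Theorem 4.6.** *Let $0<r<n$. Among the strictly complementary instances of order $n$ with $n_{\mathcal B}=r$, the largest value of $[K:\mathbb Q]$ is $\Delta(n,r)$.*

**Proof.** For a given $m$, consider the morphism

$$\pi:(\mathcal A,y,X,S)\mapsto\big(\mathcal A,\ \mathcal A(X),\ S+\mathcal A^*(y)\big),\qquad(X,S)\in\mathcal W_{n,r},$$

into the space of complex data $(\mathcal A,b,C)$. Its source is irreducible and has the dimension of the target. A generic fiber has $\delta_m(n,r)$ points.

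For the upper bound, Lemma 2.3 lets us assume that the optimal solution $(X^*,y^*,S^*)$ is unique. By Lemma 2.2, it generates $K$. We check, as in Alizadeh et al. (1997), that $\pi$ is a local isomorphism at the corresponding point.

In a suitable orthonormal basis, $X^*=U\oplus0$ and $S^*=0\oplus V$ with $U,V\succ0$. By (4), the tangent vectors of $\mathcal W_{n,r}$ are

$$\dot X=\begin{pmatrix}\dot U&U\dot\Theta^T\\ \dot\Theta U&0\end{pmatrix},\qquad\dot S=\begin{pmatrix}0&-\dot\Theta^TV\\ -V\dot\Theta&\dot V\end{pmatrix}.$$

The differential of $\pi$ is real, so it suffices to consider real vectors in its kernel. They satisfy $\mathcal A(\dot X)=0$ and $\dot S=-\mathcal A^*(\dot y)$. Hence

$$0=\dot X\bullet\dot S=-2\operatorname{trace}(U\dot\Theta^TV\dot\Theta),$$

which gives $\dot\Theta=0$. A small step along $(\dot X,\dot y,\dot S)$ then preserves optimality, so this vector is zero.

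Thus $\pi$ is a local isomorphism at the optimal solution and at each of its $[K:\mathbb Q]$ Galois conjugates. These points persist in nearby generic fibers, so $[K:\mathbb Q]\le\delta_m(n,r)$.

For the lower bound, choose $m$ with $\delta_m(n,r)=\Delta(n,r)$. The real points of the source with $X,S\succeq0$ of ranks $r$ and $n-r$ are smooth and Zariski dense. So there is a nonempty open set of such points on which $\mathcal A$ is surjective and $\pi$ is a local diffeomorphism. By Lemma 4.2, its image contains rational data whose fiber is a single Galois orbit of $\Delta(n,r)$ points.

These data have a strictly complementary solution with primal rank $r$. The relative interior of the optimal set lies in the finite fiber, so the solution is unique. Assumption 2 holds by Remark 2, and Lemma 2.2 gives $[K:\mathbb Q]=\Delta(n,r)$. ∎

Together with Theorem 4.5 and (5), this shows that degeneracy raises the worst-case degree of $\mathcal B$ by at most a polynomial factor.

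**Corollary 4.7.** *Let $0<r<n$. Among all instances of order $n$ with $n_{\mathcal B}=r$, the largest value of $[K_{\mathcal B}:\mathbb Q]$ lies between $\Delta(n,r)$ and $(r(n-r)+1)\Delta(n,r)$.*

### 4.3. Lower bounds for prescribed dimensions

Generic instances have $n_{\mathcal T}=0$, so they say nothing about $K/K_{\mathcal N}$. We use instead the subspaces of Lemma A.2. For $r,s\ge1$ with $\max\{r,s\}\ge2$, that lemma provides a subspace $\mathcal L(r,s)\subseteq\mathbb S^{r+s}$ defined over $\mathbb Q$. The supports of $\mathcal L(r,s)$ and of its orthogonal complement have dimensions $r$ and $s$, and their common field has degree at least $3^{rs/216}$.

**Theorem 4.8.** *Let $n_{\mathcal B},n_{\mathcal N}\ge3$ and $n_{\mathcal T}\ge0$ be given. For each of the five extensions in Theorem 4.5, there is an instance with these dimensions for which the extension has degree at least $2^{e/1000}$.*

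**Proof.** We apply Lemma 2.4 with $p=1$ and $k=n-2$. First take

$$\mathcal U=\mathcal L(n_{\mathcal B}-1,n_{\mathcal N}-1)\oplus0_{n_{\mathcal T}},\qquad Y_1=0\oplus I_{n_{\mathcal T}} .$$

A positive semidefinite matrix lies in $\mathcal V$ exactly when its second diagonal block vanishes and its first is orthogonal to $\mathcal L(n_{\mathcal B}-1,n_{\mathcal N}-1)$. The instance therefore has the prescribed dimensions. It satisfies $K_{\mathcal B}=K_{\mathcal N}$, and this field has degree at least

$$3^{(n_{\mathcal B}-1)(n_{\mathcal N}-1)/216}\ge3^{n_{\mathcal B}n_{\mathcal N}/486}.$$

Next, if $n_{\mathcal T}\ge1$, take

$$\mathcal U=\mathcal L(n_{\mathcal B}-1,n_{\mathcal T})\oplus0_{n_{\mathcal N}-1},\qquad Y_1=I_{n_{\mathcal B}-1+n_{\mathcal T}}\oplus0 .$$

Now $\operatorname{supp}(\mathcal V)$ is spanned by the last $n_{\mathcal N}-1$ unit vectors. The instance has the prescribed dimensions, $K_{\mathcal N}=\mathbb Q$, and

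$$[K_{\mathcal B}:\mathbb Q]=[K:K_{\mathcal N}]\ge3^{(n_{\mathcal B}-1)n_{\mathcal T}/216}\ge3^{n_{\mathcal B}n_{\mathcal T}/486}.$$

By symmetry, there is a third instance with $K_{\mathcal B}=\mathbb Q$ and $[K_{\mathcal N}:\mathbb Q]\ge3^{n_{\mathcal T}n_{\mathcal N}/486}$.

Each exponent $e$ is a sum of at most three of the products $n_{\mathcal B}n_{\mathcal N}$, $n_{\mathcal B}n_{\mathcal T}$, and $n_{\mathcal T}n_{\mathcal N}$. If $e=0$, there is nothing to prove. Otherwise, the instance belonging to the largest product in $e$ gives degree at least $3^{e/1458}\ge2^{e/1000}$. ∎

## 5. Concluding remarks

We studied the number fields over which the optimal partition of a rational SDO problem with interior points is defined. A difference between the primal and dual fields forces strict complementarity to fail, and four dimensions in $\mathcal T$ suffice for every pair of fields. For $n_{\mathcal B},n_{\mathcal N}\ge3$, the logarithm of the worst-case degree of the partition has the order of the dimension of its flag manifold.

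Several questions remain open. For fields that are not linearly disjoint over their intersection, we only know that the smallest $n_{\mathcal T}$ lies between the bounds of (2) and Theorem 3.6. We do not know whether the polynomial factor in Corollary 4.7 is needed. Our degree bounds are worst-case over $m$, and we have not tried to optimize the constants in Theorem 4.8. Finally, recovering the exact partition from a central solution would also require a bound on its height. Lemma 2.3 does not control the size of the added data, so it does not yield such a bound.

## Appendix A. Rational subspaces whose supports have large degree

We construct the subspaces $\mathcal L(r,s)$ used in Section 4.3. They are matrix versions of the moment relaxation of the equation $\theta+\theta^3=\beta$, which has exactly one real root.

**Lemma A.1.** *For every $k\ge1$ there is a subspace $\mathcal G\subseteq\mathbb S^k$, defined over $\mathbb Q$ and of dimension $\nu\ge k^2/18$, such that the polynomial map*

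$$\Psi:\mathcal G_{\mathbb C}\to\mathcal G_{\mathbb C},\qquad\Psi(\Theta):=\Theta+\Pi_{\mathcal G}(\Theta^3)$$

*is dominant of degree $3^\nu$.*

**Proof.** Let $q:=\lceil k/3\rceil$ and $\nu:=q(q+1)/2\ge k^2/18$. A matrix with $\Theta^3=0$ has corank at least $q$, and the matrices of corank at least $q$ form a cone of codimension $\nu$ in $\mathbb S^k_{\mathbb C}$. So a generic subspace of dimension $\nu$ contains no nonzero $\Theta$ with $\Theta^3=0$.

By Bertini's theorem, a generic subspace is also transversal to the smooth hypersurface $\{\operatorname{trace}\Theta^4=0,\ \Theta^3\ne0\}$. Rational subspaces are Zariski dense in the Grassmannian, so we can choose $\mathcal G$ over $\mathbb Q$ with both properties.

Suppose that $0\ne\Theta\in\mathcal G_{\mathbb C}$ and $\Pi_{\mathcal G}(\Theta^3)=0$. Then $\operatorname{trace}\Theta^4=\Theta\bullet\Theta^3=0$, and $\mathcal G_{\mathbb C}$ lies in the tangent hyperplane $(\Theta^3)^\perp$. This contradicts transversality. Hence the cubic part of $\Psi$ has no nontrivial zero, and Bézout's theorem gives the degree $3^\nu$. ∎

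**Lemma A.2.** *Let $r,s\ge1$ with $\max\{r,s\}\ge2$. There is a subspace $\mathcal L(r,s)\subseteq\mathbb S^{r+s}$, defined over $\mathbb Q$, such that the supports of $\mathcal L(r,s)$ and $\mathcal L(r,s)^\perp$ have dimensions $r$ and $s$, and their common field has degree at least $3^{rs/216}$.*

**Proof.** Passing to the orthogonal complement exchanges $r$ and $s$, so we may assume that $r\le s$. Put

$$k:=\min\{r,\lfloor s/2\rfloor\}\ge r/3,\qquad p:=\lfloor s/(2k)\rfloor\ge s/(4k).$$

Take $\mathcal G$, $\nu$, and $\Psi$ from Lemma A.1. Then $p\nu\ge sk/72\ge rs/216$.

The product of $p$ copies of $\Psi$ has degree $3^{p\nu}$. By Lemma 4.2, there are rational $B_1,\dots,B_p\in\mathcal G$ whose fiber is a single Galois orbit of $3^{p\nu}$ points. Since this number is odd, the orbit contains a real point $(\Theta_1,\dots,\Theta_p)$. Thus

$$\Psi(\Theta_j)=B_j,\qquad[\mathbb Q(\Theta_1,\dots,\Theta_p):\mathbb Q]=3^{p\nu}. \tag{A1}$$

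*A single block.* Fix $j$ and write $\Theta=\Theta_j$ and $B=B_j$. Let $\mathcal H_j\subseteq\mathbb S^{3k}$ consist of the matrices

$$H=\begin{pmatrix}H_0&H_1&H_2\\H_1&H_2&H_3\\H_2&H_3&H_4\end{pmatrix},\qquad H_0,\dots,H_4\in\mathbb S^k,$$

that satisfy, for some $h\in\mathbb R$,

$$H_0=hI,\qquad H_1\in\mathcal G,\qquad H_1+\Pi_{\mathcal G}(H_3)=hB,\qquad\operatorname{trace}(H_2+H_4)=B\bullet H_1. \tag{A2}$$

This subspace is defined over $\mathbb Q$. It contains the matrix with $H_i=\Theta^i$, because $\Theta\in\mathcal G$ and (A1) give $\operatorname{trace}(\Theta^2+\Theta^4)=B\bullet\Theta$.

Let $R:=(I+\tfrac34\Theta^2)^{1/2}$ and define

$$G_1:=\big(-\tfrac12\Theta^2;\,-\tfrac12\Theta;\,I\big),\qquad G_2:=(-\Theta R;\,R;\,0),\qquad S_j:=G_1G_1^T+G_2G_2^T .$$

Then $S_j\succeq0$, and its kernel is the range of $(I;\Theta;\Theta^2)$. All blocks of $G_1$ and $G_2$ are functions of $\Theta$, so they commute. The scalar identity

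$$\big(x^2-\tfrac12\theta x-\tfrac12\theta^2\big)^2+\big(1+\tfrac34\theta^2\big)(x-\theta)^2=(x^2+x^4)-\theta(x+x^3)-(\theta+\theta^3)x+(\theta^2+\theta^4)$$

therefore gives

$$S_j\bullet H=\operatorname{trace}(H_2+H_4)-\Theta\bullet(H_1+H_3)-(\Theta+\Theta^3)\bullet H_1+(\Theta^2+\Theta^4)\bullet H_0 .$$

For $H\in\mathcal H_j$, equations (A1) and (A2) turn the right-hand side into

$$B\bullet H_1-h\,\Theta\bullet B-B\bullet H_1+h\,B\bullet\Theta=0 .$$

Hence $S_j\in\mathcal H_j^\perp$.

*Joining the blocks.* Partition the matrices of order $k(2p+1)$ into blocks of order $k$, indexed by $0,\dots,2p$. Let $\mathcal L$ consist of those whose principal submatrix on the blocks $0,2j-1,2j$ lies in $\mathcal H_j$ for every $j$. Then $\mathcal L$ is defined over $\mathbb Q$ and contains $ZZ^T$, where

$$Z:=(I;\Theta_1;\Theta_1^2;\dots;\Theta_p;\Theta_p^2).$$

Place each $S_j$ on the blocks $0,2j-1,2j$ and add the results. The sum is a positive semidefinite element of $\mathcal L^\perp$ with kernel $\mathcal R(Z)$. The supports of $\mathcal L$ and $\mathcal L^\perp$ are mutually orthogonal, so they are $\mathcal R(Z)$ and $\mathcal R(Z)^\perp$, of dimensions $k$ and $2pk$. Since the top block of $Z$ is the identity, their field is $\mathbb Q(\Theta_1,\dots,\Theta_p)$.

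Finally, set

$$\mathcal L(r,s):=\mathcal L\oplus\mathbb S^{r-k}\oplus0_{s-2pk}.$$

This adds coordinate subspaces of dimensions $r-k$ and $s-2pk$ to the two supports and leaves their field unchanged. By (A1), its degree is $3^{p\nu}\ge3^{rs/216}$. ∎
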